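# Exact uniqueness thresholds for the geometric median on Riemannian manifolds with application to the Weiszfeld algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric median is a standard robust estimator of location for manifold-valued data. The usual criteria for its uniqueness are sufficient conditions based on an upper curvature bound. In this paper we find the exact thresholds on every complete Riemannian manifold of dimension at least two. Let $\phi$ be its focal radius and $\iota$ its injectivity radius. Data that do not lie on one minimizing geodesic have a unique median if their diameter is less than $\min\{\phi,2\iota/3\}$, or if they lie in a ball of radius less than $\frac12\min\{\phi,\iota\}$. On no manifold can either number be increased, even for three weighted points. We then study the Weiszfeld algorithm with a fixed step size and a correction at the data points. Suppose the curvature is at least $-\kappa^2$, the data are noncollinear with diameter below the convexity radius, and the algorithm starts at a data point of least cost $F$. We prove linear convergence for every positive step size below $2\tanh(\kappa F)/(\kappa F)$. This bound is sharp in the hyperbolic plane and on the manifold of positive-definite tensors.

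## Introduction

Rotations, diffusion tensors and shapes are naturally points of curved spaces, and samples of them often contain outliers. Fletcher et al. (2009) proposed summarizing such samples by the geometric median, the minimizer of a weighted sum of geodesic distances. To use this estimator one must know when it is a single point and how to compute it.

Theorem 1 of Fletcher et al. (2009) concerns data in a convex set $U$. It asserts uniqueness if the sectional curvature is nonpositive, or if it is at most $\Delta>0$ and $\operatorname{diam}U<\pi/(2\sqrt\Delta)$. The proof treats noncollinear data and compares points of $U$. Yang (2010) obtained a similar local result for probability measures. For the minimizer over the whole manifold, Afsari (2011) proved uniqueness, collinear data apart, when the data lie in a ball of radius less than

$$\tfrac12\min\{\pi/(2\sqrt\Delta),\ \iota\},\tag{1}$$

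where $\iota$ is the injectivity radius. This is the best general radius that we know of, and it is still the one used in recent work on robust location (Lee and Jung, 2024, 2025). Hadamard spaces are treated by Schötz (2023).

In this paper we determine, for each complete manifold, the optimal bounds on the diameter and on the radius of the data. No curvature bound or enclosing convex set is assumed. The optimal radius is never smaller than (1). It is already strictly larger on a triaxial ellipsoid, and it can be infinite when (1) is finite. We also show that the convex-set hypothesis alone does not give uniqueness over the whole manifold.

Fletcher et al. (2009) also extended the Weiszfeld algorithm to manifolds. They conjectured that in negative curvature it converges for some step size depending on the spread of the data. Yang (2010) answered this question for a subgradient method with step lengths tending to zero, and Bačák (2014) gave a proximal method. Aftab et al. (2015) analyze the Weiszfeld iteration in nonnegative curvature. We prove the fixed-step statement for the iteration started at the best data point, with a linear rate and a sharp range of step sizes.

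## Background

### The focal radius and convexity of distance

Throughout, $M$ is a connected, complete Riemannian manifold without boundary, of dimension at least two. We write $d_p=d(p,\cdot)$, and $[y,z]$ for the minimizing geodesic from $y$ to $z$ when it is unique. A set is *convex* if any two of its points are joined by a unique minimizing geodesic and that geodesic lies in the set. A set is *collinear* if it lies on one minimizing geodesic.

Let $\iota\in[0,\infty]$ be the infimum of the injectivity radius over $M$. Consider the nontrivial normal Jacobi fields $J$ with $J(0)=0$ along unit-speed geodesics. The *focal radius* $\phi\in[0,\infty]$ is the infimum of the times $t>0$ at which one of them satisfies $\langle J,J'\rangle(t)=0$. Thus $\|J\|$ is strictly increasing up to time $\phi$. We use the following standard facts (Cheeger and Ebin, 1975; Dibble, 2017).

**(F1)** If $0<t=d(p,q)<\iota$, then $\operatorname{Hess}d_p(v,v)=\langle J,J'\rangle(t)$ at $q$, where $J(0)=0$ and $J(t)$ is the component of $v$ normal to $[p,q]$. The Hessian is therefore positive semidefinite if $t\le\phi$. If $t<\phi$, its only null vectors are radial.

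**(F2)** Conjugate points along a geodesic are at least $2\phi$ apart. The convexity radius of $M$ is $r_c=\min\{\phi,\iota/2\}$.

**(F3)** Nonpositive curvature gives $\phi=\infty$. Curvature at most $\Delta>0$ gives $\phi\ge\pi/(2\sqrt\Delta)$.

We also need convexity in triangles whose sides may exceed the convexity radius. The proof is in the Appendix.

**Lemma 1.** If $d(p,y),d(p,z)\le\phi$ and $d(p,y)+d(y,z)+d(z,p)<2\iota$, then $[y,z]$ is unique and $d_p$ is convex along it.

### The geometric median

Let $\mu$ be a Borel probability measure with compact support $S$. A *geometric median* of $\mu$ is a minimizer, over all of $M$, of the cost

$$f(x)=\int d(x,y)\,d\mu(y).$$

Weighted data correspond to $\mu=\sum_iw_i\delta_{x_i}$. Medians exist because $f$ is continuous and has compact sublevel sets. By the triangle inequality, a point carrying more than half of the mass is the only median.

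## Uniqueness of the Riemannian geometric median

Define

$$D^*=\min\{\phi,\ \tfrac23\iota\},\qquad \rho^*=\tfrac12\min\{\phi,\ \iota\}.$$

Theorems 1 and 2 show that these are the exact thresholds for the diameter and the radius. By (F3), $\rho^*$ is at least the radius (1).

We first locate the medians. Case (a) below adapts the nearest-point argument of Yang (2010). Case (b) replaces the triangle comparison in the reflection argument of Afsari (2011) by a length-decreasing retraction, a device familiar from harmonic maps (Jost, 1983).

**Lemma 2.** Let $S$ be noncollinear and contained in a set $C$ that is either

(a) maximal under inclusion among sets of diameter at most $L$, where $L\le\phi$ and $3L<2\iota$, or

(b) a closed ball of radius $\rho$, where $2\rho\le\phi$ and $2\rho<\iota$.

Then $C$ is convex, $d_x$ is convex on $C$ for each $x\in C$, and every median lies in $C$.

**Proof.** In both cases $\operatorname{diam}C\le\phi$ and $\operatorname{diam}C<\iota$. The second assertion therefore follows from the first and (F1).

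(a) By maximality $C$ is closed, hence compact. If $p,y,z\in C$, Lemma 1 puts every point of $[y,z]$ within distance $L$ of $p$. Maximality then gives $[y,z]\subset C$.

Let $m\notin C$, and let $p\in C$ be nearest to $m$. We claim that each $x\in S$ satisfies

$$d(x,m)>d(x,p)\quad\text{or}\quad d(x,m)=d(x,p)=\phi.\tag{2}$$

Suppose $d(x,m)\le d(x,p)$. Then $x\ne p$ and $d(p,m)\le d(x,m)\le L$, so $d_x$ is convex along $[p,m]$ by Lemma 1. Since $[p,x]\subset C$ and $p$ is nearest to $m$, the angle between $[p,x]$ and $[p,m]$ is at least $\pi/2$. Thus $d_x$ has nonnegative initial slope along $[p,m]$. It is convex and no larger at $m$ than at $p$, so it is constant. By (F1) this forces $d(x,p)=\phi$, proving (2).

If $m$ were a median, the second alternative in (2) would hold $\mu$-almost everywhere. Then $f(m)=\phi\ge\operatorname{diam}S$. This is impossible, because $f<\operatorname{diam}S$ at points of $S$.

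(b) Let $o$ be the center. Lemma 1 with $p=o$ shows that $C$ is convex. In polar coordinates $(r,u)$ about $o$ the metric is $dr^2+G_r$. Since $2\rho\le\phi$, the quadratic form $G_r$ is strictly increasing for $0<r\le2\rho$. Define

$$\Phi(r,u)=(\min\{r,\,2\rho-r\},\,u)\quad\text{for }r<2\rho,$$

and let $\Phi=o$ on the rest of $M$. This locally Lipschitz map fixes $C$ and does not increase the speed of any curve. Hence $d(\Phi(m),x)\le d(m,x)$ for all $m\in M$ and $x\in S$.

Suppose $m\notin C$ is a median. Then equality holds for almost every $x\in S$, and by continuity for all of them. So $\Phi$ preserves the length of any minimizing geodesic $c$ from $m$ to a point of $S$.

It follows that $c$ avoids $\{r>2\rho\}$. Its velocity is also radial almost everywhere in $\{r>\rho\}$, where $\Phi$ strictly shrinks nonradial vectors. In particular, $c$ leaves $m$ radially. It cannot leave outward, since it would then enter $\{r>2\rho\}$ before reaching $C$. All these geodesics therefore have the same initial direction, and the longest contains $S$. This contradicts noncollinearity. ∎

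**Theorem 1.** If $S$ is not collinear, then $\mu$ has exactly one geometric median in $M$ under either of the following conditions:

(a) $\operatorname{diam}S\le\phi$ and $\operatorname{diam}S<2\iota/3$;

(b) $S$ lies in a closed ball of radius $\rho$, where $\rho\le\phi/2$ and $\rho<\iota/2$.

**Proof.** Choose $C$ as in Lemma 2, using Zorn's lemma with $L=\operatorname{diam}S$ in case (a). Suppose there are two medians. They lie in $C$, and $f$ is constant on the segment $\sigma$ joining them. Each $d_x$, $x\in S$, is convex along $\sigma$. It is therefore affine along $\sigma$ for almost every $x$, and by continuity for all $x\in S$.

Let $m$ be the midpoint of $\sigma$ and $e$ its unit tangent there. As $d_m$ is not affine along $\sigma$, we have $m\notin S$. The unit vectors $u_x=\operatorname{Log}_m(x)/d(m,x)$ are thus continuous on $S$, and minimality gives $\int u_x\,d\mu=0$.

If $d(m,x)<\phi$, then $u_x=\pm e$ by (F1). If $d(m,x)=\phi$, then $d_x|_\sigma$ is maximal at $m$, so $u_x\perp e$. The set $P$ of points of the second kind is therefore relatively open in $S$, and $\int_Pu_y\,d\mu(y)=0$.

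Suppose $x\in P$. For $y\in P$, the function $d_x$ is convex along $[m,y]$ and $d_x(y)\le\phi=d_x(m)$. Hence $\langle u_x,u_y\rangle\ge0$, with strict inequality for $y$ near $x$. Integrating over $P$ gives a contradiction. So $P$ is empty, and every $u_x$ equals $\pm e$.

Thus $S$ lies on a geodesic arc through $m$ that is contained in $C$. Arcs shorter than $\iota$ are minimizing and $\operatorname{diam}C<\iota$, so this arc has length at most $\operatorname{diam}C$ and is itself minimizing. Then $S$ is collinear, a contradiction. ∎

### Loss of uniqueness above the thresholds

The converse rests on the fact that three weighted points detect a failure of convexity of a distance function.

**Lemma 3.** Let $y,z$ be joined by a unique minimizing geodesic with midpoint $q$, and suppose that

$$d(p,q)>\tfrac12\big(d(p,y)+d(p,z)\big).\tag{3}$$

Then $p,y,z$ are not collinear, and for some positive weights their set of medians is disconnected.

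**Proof.** Parametrize $[y,z]$ by arclength as $\sigma:[0,l]\to M$, and put $h=d_p\circ\sigma$. Collinearity would give $h(s)=|s-c|$ for some constant $c$, contradicting (3).

For $0<\varepsilon<1/2$ and $|\tau|\le2$, consider the unnormalized cost

$$f_{\varepsilon,\tau}=(1-\varepsilon\tau)d_y+(1+\varepsilon\tau)d_z+2\varepsilon d_p=E+\varepsilon V_\tau,$$

where $E=d_y+d_z$ and $V_\tau=\tau(d_z-d_y)+2d_p$. We have $E\ge l$, with equality exactly on $\sigma$. Moreover,

$$V_\tau(\sigma(s))=\tau l+2\big(h(s)-\tau s\big).$$

We claim that for small $\varepsilon$, no $f_{\varepsilon,\tau}$ has a global minimizer on the sphere $\Sigma=\{d_y=l/2\}$. Otherwise there are $\varepsilon_k\to0$, $\tau_k\to\tau$ and minimizers $m_k\to m$ in $\Sigma$. For every $s$,

$$E(m_k)+\varepsilon_kV_{\tau_k}(m_k)\le l+\varepsilon_kV_{\tau_k}(\sigma(s)).$$

Letting $k\to\infty$ gives $E(m)=l$, so $m=q$. Using $E(m_k)\ge l$ and dividing by $\varepsilon_k$ gives $V_\tau(q)\le V_\tau(\sigma(s))$. So $l/2$ minimizes $h(s)-\tau s$, which contradicts (3).

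Fix such an $\varepsilon$. Consider the set of $\tau$ with a minimizer in $\{d_y\le l/2\}$ and the set of $\tau$ with a minimizer in $\{d_y\ge l/2\}$. These sets are closed and cover $[-2,2]$. Both are nonempty, since $y$ has the majority of the weight at $\tau=-2$ and $z$ has it at $\tau=2$. Hence they intersect. For a common $\tau$ there are medians on both sides of $\Sigma$ and none on it. ∎

**Theorem 2.** For every $D>D^*$ there are three noncollinear points of diameter less than $D$, with positive weights, whose set of medians is disconnected. For every $\rho>\rho^*$ there are three such points in an open ball of radius $\rho$.

**Proof.** Let $L>\min\{\phi,\iota\}$. We first find $p,q$ with $d(p,q)<L$ such that (3) holds for arbitrarily short segments centered at $q$.

Suppose $\iota<L$. The points joined to $p$ by at least two minimizing geodesics are dense in the cut locus of $p$ (Bishop, 1977). So there is such a pair $p,q$ with $d(p,q)<L$. Let $u_0\ne u_1$ be the unit directions at $q$ of two minimizing geodesics to $p$, and put $e=u_0-u_1$. Then $\langle e,u_0\rangle=\langle-e,u_1\rangle>0$. By first variation, $d_p(\operatorname{Exp}_q(\pm se))<d_p(q)$ for small $s>0$.

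Suppose instead that $\phi<L\le\iota$. Choose a geodesic $\gamma$ and a field $J$ as in the definition of $\phi$, with $\langle J,J'\rangle(t)=0$ and $t<L$. Following Dibble (2017) and Xu (2018), we move the base point backward. Take $p=\gamma(-\delta)$ and $q=\gamma(t)$, where $\delta>0$ and $t+\delta<L$. Extended by zero on $[-\delta,0]$, the field $J$ has index form $\langle J,J'\rangle(t)=0$, and it is no longer a Jacobi field. By the index lemma, the Jacobi field with the same end values has negative index form. That is, $\operatorname{Hess}d_p(J(t),J(t))<0$.

In both cases Lemma 3 applies with $y,z$ as close to $q$ as we wish. The triple then has diameter less than $L$. It also lies in the open ball of radius $L/2$ about a midpoint of $p$ and $q$. This proves the statement on radii, and the statement on diameters when $D>\min\{\phi,\iota\}$.

It remains to treat $2\iota/3<D\le\min\{\phi,\iota\}$. Choose $p$ with a nearest cut point $q$ at distance $\ell<3D/2$. Since $\ell<2\phi$, (F2) shows that $q$ is not conjugate to $p$ along a minimizing geodesic. By the lemma of Klingenberg (1959), $q$ is then the midpoint of a geodesic loop $c:[0,2\ell]\to M$ based at $p$.

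Put $y=c(2\ell/3)$ and $z=c(4\ell/3)$. The arc between them has length $2\ell/3<D\le\iota$, so it is their unique minimizing geodesic. All three distances among $p,y,z$ equal $2\ell/3$, while $d(p,q)=\ell$. Thus (3) holds, and Lemma 3 applies. ∎

### Data in a convex set

The condition on $\iota$ cannot be replaced by asking that the data lie in a convex set. We construct a nonpositively curved surface with three noncollinear weighted points that lie in a convex set and have more than one median. The uniqueness in Theorem 1 of Fletcher et al. (2009) should therefore, in general, be read as uniqueness within $U$.

Cut corners of small side $\varepsilon$ from a flat equilateral triangle of side 1. To each cut attach a strip of width $\varepsilon$ and length $0.55$. Glue the far ends of the strips to the three sides of an equilateral triangle of side $\varepsilon$. Finally, attach a flat half-cylinder to each boundary circle.

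This surface is flat except for cone points of angles $390^\circ$ and $420^\circ$. Near each of them the metric is $e^{2\beta\log|z|}|dz|^2$ with $\beta>0$. Radial mollification replaces $\beta\log|z|$ by a smooth subharmonic function that is no smaller and is unchanged outside a tiny disc. We obtain a complete smooth surface of nonpositive curvature in which no length has decreased.

Let $x_1,x_2,x_3$ be the midpoints of the cuts and $U$ the flat triangle they span. Let $U'$ be a slightly larger concentric triangle that misses the discs. A path between points of $U'$ that is not homotopic to the straight segment must travel out along a strip and back, as one sees by collapsing the cylinders. Its length exceeds $1>\operatorname{diam}U'$. In nonpositive curvature each homotopy class of paths contains only one geodesic. Hence $U$ is convex and distances in $U'$ are Euclidean.

No median lies in $U'\setminus U$, because projection onto $U$ shortens all three distances. For equal weights, $f\ge1/\sqrt3-O(\varepsilon)>0.57$ on $U'$, whereas $f\le0.55+\varepsilon$ at the center of the small triangle. So the medians lie outside $U'$. For $w_1>1/2$ the median is $x_1$.

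Join these two weight vectors by a path of positive weights. If the median were unique throughout, it would move continuously and cross $U'\setminus U$. It is therefore not unique for some weights.

## The Weiszfeld algorithm with a fixed step size

Let $S=\{x_1,\dots,x_n\}$ consist of distinct noncollinear points, with positive weights $w_i$ summing to one. Let $x$ be at distance less than $\iota$ from every $x_i$, and let $w(x)$ be the weight at $x$, which is zero off $S$. Put $d_i=d(x,x_i)$ and $u_i=\operatorname{Log}_x(x_i)/d_i$. With all sums taken over $x_i\ne x$, define

$$R=\sum w_iu_i,\qquad g=\max\{\|R\|-w(x),0\},\qquad H=\frac{\sum w_i}{\sum w_i/d_i}.$$

We call $x$ *stationary* if $g=0$. The iteration is

$$m_{k+1}=\operatorname{Exp}_{m_k}\big(\alpha\,v(m_k)\big),\qquad v=gH\,\frac{R}{\|R\|},\tag{4}$$

with $v=0$ at stationary points. Off the data, $v=HR$ is a convex combination of the vectors $\operatorname{Log}_x(x_i)$, and (4) is exactly the iteration of Fletcher et al. (2009). At data points we use a variant of the correction of Vardi and Zhang (2000).

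Starting from a data point of least cost follows Beck and Sabach (2015). For $\kappa\ge0$ put $\zeta(t)=\kappa t\coth(\kappa t)$, with $\zeta=1$ if $\kappa=0$. This function also governs step sizes for the Fréchet mean (Afsari et al., 2013).

**Theorem 3.** Let the sectional curvatures of $M$ be at least $-\kappa^2$. In each case below, (4) is well defined and converges to the unique median $m$.

(a) $\operatorname{diam}S<r_c$, $\ f(m_0)\le\min_if(x_i)$, and $0<\alpha<2/\zeta(f(m_0))$.

(b) $\operatorname{diam}S<r_c$, $\ f(m_0)<r_c$, and $1\le\alpha<2/\zeta(f(m_0))$.

(c) $S$ has diameter less than $D^*$ or lies in a ball of radius less than $\rho^*$, the point $m_0$ is a data point of least cost, and $\alpha>0$ is sufficiently small.

In cases (a) and (c) the convergence is linear: $d(m_k,m)=O(\eta^k)$ for some $\eta<1$ depending on the data and on $\alpha$.

**Proof.** The median is unique by Theorem 1. We show that $f$ decreases, confine the iterates to a set with no other stationary point, and then identify the limit.

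*Descent.* Let $u$ be the unit direction at $x$ of a minimizing geodesic to a point $z$ at distance $t>0$. The hinge form of Toponogov's theorem and the hyperbolic distance bound of Zhang and Sra (2016) give, for all $\xi\in T_xM$,

$$d(\operatorname{Exp}_x\xi,z)^2\le t^2-2t\langle u,\xi\rangle+\zeta(t)\|\xi\|^2.$$

Since $a\le(a^2+t^2)/(2t)$, it follows that

$$d(\operatorname{Exp}_x\xi,z)\le t-\langle u,\xi\rangle+\frac{\zeta(t)}{2t}\|\xi\|^2.\tag{5}$$

Summing over the data, and adding the term $w(x)\alpha\|v\|$, we get

$$f(\operatorname{Exp}_x(\alpha v))\le f(x)-\alpha g^2H\big(1-\tfrac12\alpha QH\big),\qquad Q=\sum w_i\frac{\zeta(d_i)}{d_i}.$$

The function $\lambda(t)=(\zeta(t)-1)/t$ is nonnegative. It is also concave, by the classical inequality $(\sinh t/t)^3\ge\cosh t$. Put $W=1-w(x)$ and $\bar d=f(x)/W$. The harmonic mean $H$ is at most the arithmetic mean $\bar d$, so Jensen's inequality gives

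$$QH=W+H\sum w_i\lambda(d_i)\le W\big(1+\bar d\,\lambda(\bar d)\big)=f(x)\frac{\zeta(\bar d)}{\bar d}\le\zeta(f(x)).$$

The last step holds because $\zeta(t)/t$ is decreasing. As $\zeta$ is nondecreasing, induction shows that, for as long as the iterates are defined,

$$f(m_{k+1})\le f(m_k)-\beta\,g(m_k)^2H(m_k),\qquad\beta=\alpha\big(1-\tfrac12\alpha\zeta(f(m_0))\big)>0.\tag{6}$$

*Confinement.* We find a compact set $\Omega$ that contains the iterates, on which (4) is defined, and in which every stationary point equals $m$.

Observe first that a stationary point $x$ equals $m$ whenever $S\cup\{x\}$ lies in a set $C$ as in Lemma 2. Indeed, if $x\ne m$, then $f$ is convex along $[x,m]$ with initial slope at least $w(x)-\|R\|\ge0$. This would make $x$ a second median.

In cases (a) and (b), take $\Omega=\{f\le f(m_0)\}$ and choose $L$ with

$$\max\{\operatorname{diam}S,\ f(m_0)\}<L<r_c.$$

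This is possible in (a) because $f(m_0)\le\operatorname{diam}S$. Each $x\in\Omega$ has some $d_i<L$, so all $d_j<2L<\iota$. Hence (4) is defined on $\Omega$, and by (6) the iterates stay there.

Let $x\in\Omega$. If all $d_j\le L$, then $S\cup\{x\}$ has diameter at most $L$, and the observation applies. Otherwise $x\notin S$ and $d_i<L<d_j$ for some $i,j$. Choose $z\in[x_i,x_j]$ with $d(z,x)=L$. Lemma 1 gives $d(z,x_l)\le\operatorname{diam}S<L$ for every $l$.

The triangle $z,x,x_l$ has perimeter less than $4L<2\iota$, so $d_z$ is convex along $[x,x_l]$. It is smaller at $x_l$ than at $x$, so $\langle\operatorname{Log}_x(z),u_l\rangle>0$ for every $l$. Thus $R\ne0$, and $x$ is not stationary.

In case (c), either let $Z=S$ and $r=\operatorname{diam}S<r'<D^*$, or let $Z$ consist of the center of the ball and let its radius be $r<r'<\rho^*$. Take

$$\Omega=\{x:\ d(z,x)\le r'\text{ for all }z\in Z\}.$$

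The iteration is defined on $\Omega$, and the observation applies to each of its points. For $x\in\Omega$ and $z\in Z$, the triangle $z,x,x_i$ has perimeter at most $3r'$ in the first case and $4r'$ in the second. By Lemma 1, $d_z$ is convex along $[x,x_i]$.

Put $\delta=(r'-r)/2$, and note that $\|v\|\le2r'$. If $d(z,x)\le r+\delta$, the next iterate is within $r'$ of $z$ provided $2\alpha r'\le\delta$. If $d(z,x)>r+\delta$, then $x\notin S$, and convexity gives $\langle u,\operatorname{Log}_x(x_i)\rangle\ge\delta$, where $u$ is the unit direction to $z$. Hence $\langle u,v\rangle\ge\delta$. By (5), the step changes $d_z$ by at most

$$-\alpha\delta+2\alpha^2r'^2\zeta(r)/r,$$

which is negative for small $\alpha$. So $\Omega$ is invariant.

*Convergence.* We may assume that no iterate is stationary, so that $f(m_k)$ strictly decreases.

In cases (a) and (c) we then have $f(m_1)<\min_if(x_i)$. From $k=1$ on, the iterates lie in a compact subset of $\Omega\setminus S$, where $g$ is continuous and $H$ is bounded below. By (6), $g(m_k)\to0$. Every accumulation point is therefore stationary, and $m_k\to m\notin S$.

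Lemma 2 gives $d(m,x_i)<\phi$ for all $i$. The last paragraph of the proof of Theorem 1 shows that the directions $u_i$ at $m$ are not all parallel. By (F1), the Hessian of $f$ at $m$ is positive definite. Near $m$, the quantities $f-f(m)$, $g^2$ and $d_m^2$ are thus comparable, and (6) gives linear convergence.

In case (b) we adapt the repulsion argument of Kuhn (1973). By (6), the step lengths tend to zero and all accumulation points lie in the finite set $S\cup\{m\}$. So the sequence converges.

Suppose its limit is $x_j\ne m$. This point lies in $\Omega$ and is not stationary, so $b=R(x_j)/w_j$ has $\|b\|>1$. Let $X_k$ represent $m_k$ in normal coordinates at $x_j$. We have $X_k\ne0$ because $f(m_k)>f(x_j)$. For small $X\ne0$,

$$H=\|X\|/w_j+O(\|X\|^2),\qquad R=w_j\big(b-X/\|X\|\big)+O(\|X\|).$$

Therefore $X_{k+1}=(1-\alpha)X_k+\alpha\|X_k\|b+O(\|X_k\|^2)$. Since $\alpha\ge1$,

$$\|X_{k+1}\|\ge\big(1+\alpha(\|b\|-1)\big)\|X_k\|-O(\|X_k\|^2)>\|X_k\|$$

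for large $k$. This contradicts $X_k\to0$. ∎

On a Hadamard manifold $r_c=\infty$, so part (a) covers all noncollinear data. From the best data point, every $0<\alpha\le2/\zeta(\operatorname{diam}S)$ then works. The dependence of the step size on the cost is optimal.

**Theorem 4.** Let $M$ be the hyperbolic plane of curvature $-\kappa^2<0$, let $F>0$, and let $\alpha>2/\zeta(F)$. There are four equally weighted noncollinear points, and a start with $f(m_0)<\min\{F,\min_if(x_i)\}$, for which (4) has period two.

**Proof.** Choose $\theta\in(0,\pi/2)$ so that $a=\alpha\cos^2\theta$ satisfies $2/\zeta(F)<a<2$. Then choose $0<\rho_1<\rho_2<F$ with $a\zeta(\rho_1)<2<a\zeta(\rho_2)$.

Let $\gamma$ be a unit-speed geodesic and $o=\gamma(0)$. For $\rho\in[\rho_1,\rho_2]$, place the data at distance $\rho$ from $o$, in the four directions making angle $\theta$ with the normal line to $\gamma$. By symmetry $o$ is the unique median, and

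$$f(o)=H(o)=\rho,\qquad(f\circ\gamma)''(0)=\cos^2\theta\,\zeta(\rho)/\rho.$$

Again by symmetry, (4) sends $\gamma(s)$ to $\gamma(T_\rho(s))$ for an odd function $T_\rho$. Its derivative at zero is $1-a\zeta(\rho)$.

For small $s>0$ we thus have $T_{\rho_1}(s)>-s>T_{\rho_2}(s)$. By compactness we may also require $f(\gamma(s))<\min\{F,\min_if(x_i)\}$ for all $\rho\in[\rho_1,\rho_2]$. Some intermediate $\rho$ satisfies $T_\rho(s)=-s$. The iterates from $\gamma(s)$ then alternate between $\gamma(s)$ and $\gamma(-s)$. ∎

## Applications

We now evaluate the bounds on the three finite-dimensional spaces considered by Fletcher et al. (2009), and on some spaces of variable curvature.

### Rotations

With the rotation angle as distance, $SO(3)$ has constant curvature $1/4$ and $\phi=\iota=\pi$. Hence $D^*=2\pi/3$ and $\rho^*=\pi/2$. Noncollinear rotations that differ pairwise by less than $120^\circ$ have a unique median, and no larger angle has this property.

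### Tensors

The positive-definite $n\times n$ matrices, $n\ge2$, with metric $\operatorname{tr}(p^{-1}Xp^{-1}Y)$, form a Hadamard manifold. For orthonormal $X,Y$ at the identity, the curvature is $-\frac14\|XY-YX\|^2$. Diagonalizing $X$ shows that this is at least $-\frac12$. The $2\times2$ blocks of determinant one form a totally geodesic plane of curvature $-\frac12$, so Theorem 4 applies here too.

Fletcher et al. (2009) observed convergence with $\alpha=1$ in their tensor experiments. Let $t_*\approx1.915$ be the positive root of $t=2\tanh t$. By Theorem 3(b), for noncollinear data the unit step converges from every start with

$$f(m_0)<\sqrt2\,t_*\approx2.708.$$

By Theorem 4, this constant cannot be increased.

### Planar shapes

Kendall's shape space is complex projective space with maximal curvature 4. Here $\phi=\pi/4$ and $\iota=\pi/2$. Noncollinear shapes have a unique median if their diameter is at most $\pi/4$, or if they lie in a closed ball of radius $\pi/8$. Both constants are optimal.

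### Variable curvature

Let $M$ be compact with maximal curvature $\Delta>0$, and suppose $\phi=\pi/(2\sqrt\Delta)$. By compactness, some field $J$ attains $\phi$. Writing $K$ for the curvature of the plane spanned by $J$ and the geodesic, Wirtinger's inequality gives

$$0=\int_0^\phi\big(\|J'\|^2-K\|J\|^2\big)\,dt\ge\int_0^\phi(\Delta-K)\|J\|^2\,dt.$$

So equality in (F3) requires maximal curvature along a whole geodesic segment.

On an ellipsoid with three distinct axes, the curvature is maximal at only two points, and $\iota\ge\pi/\sqrt\Delta$ (Klingenberg, 1959). Hence $D^*>\pi/(2\sqrt\Delta)$, and $\rho^*$ strictly exceeds (1).

The gain can also be unbounded. Gulliver (1975) constructed closed manifolds without focal points whose curvature takes both signs. On their universal covers (1) is finite, while $D^*=\rho^*=\infty$.

## Conclusion and discussion

We have shown that the focal and injectivity radii determine exactly how widely noncollinear weighted data may spread before their geometric median can fail to be unique. Under a lower curvature bound, the fixed-step Weiszfeld algorithm, started at the best data point, converges linearly below either threshold if the step is small enough. For diameters below the convexity radius we obtained an explicit step bound, which is sharp in the hyperbolic plane.

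Several questions remain. The thresholds are uniform over $M$ and over the weights. They can vanish on a noncompact manifold, and larger bounds may hold for a fixed number of equally weighted points. We have not settled the boundary cases $\operatorname{diam}S=2\iota/3$ and $\rho=\iota/2$. It would also be useful to know the best step size when the diameter lies between $r_c$ and $D^*$.

## Appendix

We prove Lemma 1 by the continuity method used for convexity of balls (see Xu, 2018), controlling the perimeter instead of the radius.

Each side of a triangle has length at most half the perimeter. So does the distance from a vertex to any point of the opposite side. For $s\in[0,1]$ put

$$y_s=\operatorname{Exp}_p(s\operatorname{Log}_p(y)),\qquad z_s=\operatorname{Exp}_p(s\operatorname{Log}_p(z)).$$

By the triangle inequality, the perimeter of $p,y_s,z_s$ is at most that of $p,y,z$. Hence $\sigma_s=[y_s,z_s]$ is unique, depends continuously on $s$, and stays at distance less than $\iota$ from $p$.

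Let $b=\max\{d(p,y),d(p,z)\}\le\phi$. We may assume $b>0$. The function $h(s)=\max_{\sigma_s}d_p$ is continuous, and $h(0)=0$.

Whenever $h(s)<\phi$, the function $d_p$ is convex along $\sigma_s$. This follows from (F1) unless $\sigma_s$ passes through $p$, in which case $d_p$ is an absolute value along it. For such $s$, convexity gives $h(s)\le sb$.

If $h$ first reached $\phi$ at some $s_1<1$, continuity would give $h(s_1)\le s_1b<\phi$, a contradiction. Thus $d_p$ is convex along $\sigma_s$ for all $s<1$. Letting $s\to1$ proves the lemma. ∎
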